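# On the Choice of Kernel in Gradient Flow for Gaussian Multi-index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bietti, Bruna and Pillaud-Vivien proved that a two-timescale gradient flow learns Gaussian multi-index models when the link is fitted exactly, or by ridge regression with a Hermite kernel. They suggested that other kernels could be used. We show that, among rotation-invariant kernels, there are no others. For any non-Hermite kernel and any ridge parameter, the flow finds only one direction of an open set of polynomial targets, with probability tending to one. We then measure what it costs to use Gaussian or Matérn kernels in dimension $d$. For polynomial targets with even leap exponent $s$, the largest safe ridge is $d^{-s/2}$, up to logarithms. With no ridge, joint gradient flow fails to learn $x_1x_2^2$ at every fixed ratio of learning rates. For the Gaussian kernel and Sobolev targets of leap two, the ridge and the ratio of timescales each have to be smaller than $e^{-d^c}$.

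## 1. Introduction

### 1.1 Background

A multi-index target is a function $F(x)=f(W_*^\top x)$ of a standard Gaussian vector $x\in\mathbb R^d$, where $W_*$ has $q$ orthonormal columns. Bietti, Bruna and Pillaud-Vivien [2] fit it with a model $g(W^\top x)$. They optimize the link $g$ at every instant and move $W$ by Grassmannian gradient flow. For every sufficiently smooth $f$, this flow recovers the span of $W_*$ in time $O(d^{s-1}\vee\log d)$, where $s$ is the leap exponent of $f$ [1, 2].

In practice the link has to be fitted in a reproducing kernel Hilbert space (RKHS). The guarantee is extended in [2, §3.1.2] to ridge regression with kernels that are diagonal in the Hermite degree. The same section remarks that any dense RKHS favouring smooth functions should serve. It also proposes, informally, to replace the inner minimization by a fast gradient flow. We study how far these two relaxations can go.

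### 1.2 Going beyond Hermite kernels

Fix $2\le q\le r$ and let $d\to\infty$. The matrix $W\in\mathbb R^{d\times r}$ has orthonormal columns and is initialized uniformly. Set $M=W_*^\top W$, with singular values $\lambda_1\ge\dots\ge\lambda_q$. Recovery means $\lambda_q\to1$. With $f_M(z)=\mathbb E[F(x)\mid W^\top x=z]$, the risk is
$$\mathcal R(g,W)=\mathbb E\big(g(W^\top x)-F(x)\big)^2=\|g-f_M\|^2+\|f\|^2-\|f_M\|^2 .$$

A continuous positive semidefinite kernel $k$ on $\mathbb R^r$ is *admissible* if:

- $k(Oz,Oz')=k(z,z')$ for every orthogonal $O$;
- $\int k(z,z)\,d\gamma_r<\infty$, where $\gamma_r$ is the standard Gaussian measure;
- its RKHS $\mathcal H$ is dense in $L^2(\gamma_r)$.

Its integral operator $\mathsf Q$ on $L^2(\gamma_r)$ is then injective. The kernel is *Hermite* if $\mathsf Q=\sum_j c_j\Pi_j$, where $\Pi_j$ projects onto the Hermite polynomials of degree $j$.

Our main examples are, up to positive factors, the Gaussian kernels $e^{-\nu|z-z'|^2}$ and the Matérn kernels. The latter are translation invariant with spectral density $(1+|\xi|^2/\nu)^{-p}$, $p>r/2$, and include the Laplace kernel.

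**The ridge flow.** Let $\mathsf K_\mu=\mathsf Q(\mathsf Q+\mu)^{-1}$ and $\mathsf K_0=I$. For $\mu>0$, the minimizer of $\mathcal R+\mu\|g\|_{\mathcal H}^2$ is $g=\mathsf K_\mu f_M$, and the minimum is $\|f\|^2-2L$, where
$$L=\tfrac12\langle f_M,\mathsf K_\mu f_M\rangle .$$
Rotation invariance makes $L$ a function on the Grassmannian. The flow is $\dot W=(I-WW^\top)\nabla_WL$.

**The joint flow.** Here there is no ridge. The link starts at zero and follows its RKHS gradient:
$$\varepsilon\dot g=\mathsf Q(f_M-g),\qquad \dot W=-\tfrac12(I-WW^\top)\nabla_W\mathcal R .$$
For the Gaussian kernel, this trains a three-layer network whose middle layer consists of infinitely many frozen Fourier features.

### 1.3 Main results

**Theorem (informal version of Theorem 2).** *At any $\mu>0$, the ridge flow recovers all polynomial targets if and only if the kernel is Hermite. Otherwise there is an open set of targets for which it finds one direction out of $q$ and explains an arbitrarily small part of the signal.*

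**Theorem (informal version of Theorem 4).** *For Gaussian and Matérn kernels and even $s$, all polynomial targets of leap exponent $s$ are recovered when $\mu\le d^{-s/2}/\mathrm{polylog}(d)$. This is false at $\mu=d^{-s/2}$.*

**Theorem (informal version of Theorems 5 and 6).** *For these kernels the joint flow does not learn $x_1x_2^2$ at any fixed $\varepsilon>0$, however long it runs. For the Gaussian kernel there are Sobolev targets of leap two on which the two flows fail even at $\mu=e^{-d^c}$ and $\varepsilon=e^{-d^c}$.*

All statements hold at every fixed width $r$.

The target $x_1x_2^2=x_1+x_1(x_2^2-1)$ shows the mechanism. Once $x_1$ is found, the kernel fit of the function $z_1$ is too small in the tails, including where $z_2$ is large. This creates a negative correlation $-\Gamma$ with $z_1(z_2^2-1)$. The loss from it is of order $\Gamma\lambda_2^2$, whereas the signal used in [2] is of order $\lambda_2^4$. Since $\lambda_2^2\approx1/d$ initially, a very small bias repels the second direction.

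### 1.4 Further related works

The closest work is [2], whose negative results concern a frozen link. Pillaud-Vivien and Schertzer [7] prove convergence of a joint flow for one index, with the $L^2$ gradient on the link.

Kernel ridge regression with a learned linear map has been studied with standard kernels. Chen, Li, Liu and Ruan [3] show that global minimizers identify the subspace when the ridge is small. Li and Ruan [6] and Huang et al. [4] prove convergence results for stationary points, and [4] observes numerically that variable projection can stall. Ruan, Liu and Jordan [9] show that the Gaussian kernel detects only linear effects when coordinate weights vanish. That obstruction does not occur here, because $W$ is orthonormal. To our knowledge, these works give neither a classification of kernels nor a proof of trapping from random initialization.

It is known from deep linear networks that weight decay can stabilize a saddle [5, 10]. In our setting the effect depends on the kernel, and it persists with no penalty.

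### 1.5 Roadmap and notation

Section 2 collects formulas and spectral estimates, and the latter are proved in Appendix A. Sections 3, 4 and 5 prove the three statements above.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Gaussian $L^2$ norms and inner products, and $|\cdot|$ for Euclidean and Frobenius norms. The Hermite polynomials are $\mathrm{He}_j$, with $h_j=\mathrm{He}_j/\sqrt{j!}$ and $H_\beta(x)=\prod_ih_{\beta_i}(x_i)$. The Gaussian Sobolev space $H^m$ is defined by $\sum_j j^m\|\Pi_jf\|^2<\infty$. Positive constants $c,C$ never depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$.

## 2. Preliminaries

### 2.1 Summary statistics

For a homogeneous polynomial $p$ of degree $j$, write $[p]=\Pi_jp$. By Wick's formula, $\langle[\prod_i w_i\cdot z],[\prod_i w'_i\cdot z]\rangle$ is the permanent of $(w_i\cdot w_l')_{i,l}$. If $m_1,\dots,m_q$ are the rows of $M$, the Hermite generating function gives
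$$(H_\beta)_M=(\beta!)^{-1/2}\Big[\prod_i(m_i\cdot z)^{\beta_i}\Big]. \tag{1}$$
For a singular value decomposition $M=V\Lambda U^\top$, it follows as in [2] that
$$f_M=\sum_\beta\alpha_\beta(V)\lambda^\beta H_\beta(U^\top z),\qquad\alpha_\beta(V)=\langle f,H_\beta(V^\top\cdot)\rangle . \tag{2}$$
Both flows satisfy
$$\dot M=(I-MM^\top)\nabla,\qquad\nabla=\nabla_M\langle g,f_M\rangle, \tag{3}$$
where $g$ is held fixed in the derivative. At initialization, $\sqrt d\,M$ converges in law to a standard Gaussian matrix.

### 2.2 The leap exponent

Let $f$ have intrinsic dimension $q$, that is, let it depend on all directions of $\mathbb R^q$. For a proper subspace $E$, let $s(f;E)$ be the least positive degree in the $E^\perp$ variables among the Hermite terms of $f$. The *leap exponent* is $\max_Es(f;E)$.

In [2] the maximum is taken along a particular flag $E_0\subset E_1\subset\cdots$, where $E_{i+1}$ is the support of the terms of degree at most $s(f;E_i)$ in $E_i^\perp$. The two definitions agree. Indeed, any proper $E$ contains some $E_i$ but not $E_{i+1}$, and then $s(f;E)\le s(f;E_i)$.

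### 2.3 Two measures of bias

The first measure is the regularized approximation error on polynomials,
$$\kappa_D(\mu)=\max\{\langle p,(I-\mathsf K_\mu)p\rangle:\ \deg p\le D,\ \|p\|=1\}.$$
The second is attached to targets with $q=2$ of the form
$$f(x)=a(x_1)\big(1+\mathrm{He}_s(x_2)\big),\qquad s\ge2\text{ even}. \tag{4}$$
For such a target set
$$\Gamma(\mathsf K)=-\big\langle a(z_1),\ \mathsf K\big(a(z_1)\mathrm{He}_s(z_2)\big)\big\rangle ,$$
so that $\Gamma(I)=0$.

We call $a$ *nearly linear* if $a=h_1+\sum_{j\ge1}b_jh_j$ with $\sum_jj^3|b_j|\le\delta_0$. Here $\delta_0$ is a small absolute constant, fixed in Section 5. The target (4) then has leap exponent $s$.

**Proposition 1.** *Let $k$ be Gaussian or Matérn.*

*(a) As $\mu\to0$, $\kappa_D(\mu)=O(\mu\log^{D+r/2}(1/\mu))$.*

*(b) If $a=h_1$, then $\Gamma(\mathsf K_\mu)\sim c\,\mu\log^{1+(r+s)/2}(1/\mu)$ as $\mu\to0$. If moreover $k$ is Gaussian and $s=2$, then $\Gamma(\mathsf K_\mu)>0$ for all $\mu>0$.*

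*(c) If $a=h_1$ and $s=2$, then $\int_0^T\Gamma(I-e^{-t\mathsf Q})\,dt\sim c\log^{2+r/2}T$ as $T\to\infty$.*

*(d) If $k$ is Gaussian, $s=2$ and $m\ge8$ is an integer, there is a nearly linear $a\in H^m$ such that $\Gamma(\mathsf K_\mu)$ and $\Gamma(I-e^{-\mathsf Q/\mu})$ are at least $c\log^{-2m}(e/\mu)$ for all $0<\mu\le1$.*

For targets (4) we write $u,v$ for the two rows of $M$, and $\nabla_u,\nabla_v$ for those of $\nabla$. Then (3) reads
$$\dot u=(1-|u|^2)\nabla_u-(u\cdot v)\nabla_v,\qquad\dot v=(1-|v|^2)\nabla_v-(u\cdot v)\nabla_u. \tag{5}$$
We say that the flow *misses $x_2$* if $\sup_t|v_t|\le d^{-1/3}$ and $v_t\to0$. Note that $\lambda_2\le|v|$. When $s=2$ we have $\|f\|^2=3\|a\|^2$, so missing $x_2$ implies $\mathcal R\ge(\frac23-o(1))\|f\|^2$ at all times.

## 3. Hermite kernels are the only ones

**Theorem 2 (Rigidity).** *Let $k$ be admissible and $\mu>0$, and consider the ridge flow.*

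*(i) If $k$ is Hermite, then $\lambda_q\to1$ almost surely for every polynomial of intrinsic dimension $q$.*

*(ii) If $k$ is not Hermite, then for every $\eta>0$ there are a degree $D$ and a nonempty open set of polynomials of degree at most $D$ on $\mathbb R^q$ with the following property. Each has intrinsic dimension $q$ and leap exponent one, and with high probability*
$$\sup_{t\ge0}\lambda_2(t)\le\eta,\qquad\sup_{t\ge0}\|f_{M_t}\|^2\le\eta\max L .$$

Since $2L\le\|f_M\|^2\le\|f\|^2$, the flow in (ii) stays far from the optimum of its own objective. Refitting the link afterwards does not help.

Part (i) is due to [2]. It also follows from the proof of Theorem 4(i), applied with $\mu=0$ to $\sum_j(c_j/(c_j+\mu))^{1/2}\Pi_jf$. We prove (ii), writing $\mathsf K=\mathsf K_\mu$ and $K_{jl}=\langle h_j(z_1),\mathsf Kh_l(z_1)\rangle$.

**Lemma 3.** *If $k$ is not Hermite, then $\langle h_j(z_1),\mathsf K(h_n(z_1)h_s(z_2))\rangle\ne0$ for some $j,n\ge0$ and some even $s\ge2$.*

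*Proof.* For odd $s$ these numbers vanish, by reflection in $z_2$. Suppose they vanish for all $s\ge1$. Expanding $h_l(z_1\cos\theta+z_2\sin\theta)$ and using invariance gives, for unit vectors $w,w'$,
$$\langle h_j(w\cdot z),\mathsf Kh_l(w'\cdot z)\rangle=K_{jl}(w\cdot w')^l .$$
Since $\mathsf K$ is self-adjoint, this also equals $K_{jl}(w\cdot w')^j$. Hence $K_{jl}=0$ for $j\ne l$. The functions $h_j(w\cdot z)$ span the range of $\Pi_j$ and have inner products $(w\cdot w')^j$. Thus $\mathsf K=\sum_jK_{jj}\Pi_j$, and $k$ is Hermite. ∎

*Proof of Theorem 2(ii).* **Step 1: a spurious maximum.** Take $j,n,s$ from Lemma 3. Let $a=h_j+\theta h_1$, where $\theta\neq0$ satisfies $\theta K_{1j}\ge0$ and is so small that
$$\chi:=\langle a(z_1),\mathsf K(h_n(z_1)h_s(z_2))\rangle\ne0 .$$
Consider
$$f^0=a(x_1)+b\,h_n(x_1)\sum_{i=2}^qh_s(x_i)+B\,h_{s+1}(x_2),$$
with objective $L^0$. Put $u=m_1$ and $\rho^2=\sum_{i\ge2}|m_i|^2$. By (1),
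$$L^0=\varphi(|u|)+b\sum_{i\ge2}X(u,m_i)+O(\rho^{s+1}),$$
where
$$\varphi(y)=\tfrac12K_{jj}y^{2j}+\theta K_{1j}y^{j+1}+\tfrac12\theta^2K_{11}y^2$$
and $X(u,v)$ is an orthogonally invariant polynomial, homogeneous of degree $s$ in $v$. As $K_{11}>0$, we have $\varphi'(y)\ge2c_0y$ on $[0,1]$ for some $c_0>0$.

By the first fundamental theorem for the orthogonal group,
$$X(u,v)=\sum_{l\le s/2}X_l(|u|^2)(u\cdot v)^{2l}|v|^{s-2l}$$
for polynomials $X_l$, and $X_0(1)=\chi$. The constraint $MM^\top\preceq I$ gives $(u\cdot m_i)^2\le1-|u|^2$. Therefore
$$\big|X(u,m_i)-\chi|m_i|^s\big|\le C_0(1-|u|^2).$$

Choose $b$ with $b\chi<0$ and $q|b|C_0\le c_0$. Since $\mathsf K$ is injective, $\max L^0\to\infty$ as $B\to\infty$. Fix $B$ with $\|a\|^2<\eta\max L^0$. Using $\varphi(|u|)\le\varphi(1)-c_0(1-|u|^2)$, we find $c_1>0$ and a small $\rho_0\le\eta$ such that
$$L^0\le\varphi(1)-c_1\rho^s\quad\text{and}\quad\|f^0_M\|^2<\eta\max L^0\qquad\text{whenever }\rho\le\rho_0. \tag{6}$$

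Choose $\rho_1\in(0,\rho_0)$ so small that $L^0>\varphi(1)-c_1\rho_0^s/2$ on
$$\Sigma=\{|u|=1-\rho_1,\ \rho\le\rho_1\}.$$
Let $D=\deg f^0$, and let $f$ have degree at most $D$, with $\Delta=\|f-f^0\|$ small. Then $\min_\Sigma L>\max_{\{\rho=\rho_0\}}L$, and the second inequality in (6) holds for $f$. Since $L$ is nondecreasing along the flow, it suffices to show that the flow reaches $\Sigma$ while $\rho<\rho_0$.

**Step 2: a cone leading to $\Sigma$.** The vector field (3) of $f^0$ is an odd polynomial in $M$. It preserves $\{\rho=0\}$, on which $\frac d{dt}|u|=(1-|u|^2)\varphi'(|u|)$. Its linear part is $S^0M$, with
$$S^0=\mathrm{diag}(\varphi''(0),\alpha,\dots,\alpha),\qquad\varphi''(0)>0\ge\alpha .$$
Indeed, $\alpha=2b\chi$ if $j=n=0$ and $s=2$, and $\alpha=0$ otherwise.

The field of $f$ differs from that of $f^0$ by at most $C\Delta|M|$. Hence, for a small fixed $\zeta\le\rho_1$ and all small $\Delta$, in the cone $\{0<|u|\le1-\rho_1,\ \rho\le\zeta|u|\}$ we have
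$$\tfrac d{dt}|u|\ge c|u|,\qquad\dot\rho\le C|u|^2\rho+C\Delta|u| .$$
While the flow is in the cone, $\int|u|^2dt\le1/(2c)$, and the ratio $R=\rho/|u|$ obeys $\dot R\le(C|u|^2-c)R+C\Delta$. Gronwall's lemma gives $R_t\le C'(R_{t_1}+\Delta)$ for $t\ge t_1$, with $C'\geq1$ independent of $\Delta$. A trajectory that is near the origin at time $t_1$ and has $C'(R_{t_1}+\Delta)<\zeta$ therefore leaves the cone through $\Sigma$.

**Step 3: entering the cone.** By invariance, the linear part of the field of $f$ is $SM$ for a symmetric matrix $S=S^0+O(\Delta)$. Its top eigenvalue is simple, with eigenvector $e_1+O(\Delta)$. For fixed $t_1$, the matrix $\sqrt d\,M_{t_1}$ converges in law to $e^{t_1S}Z$, where $Z$ is standard Gaussian. As $t_1\to\infty$, the ratio $R$ of $e^{t_1S}Z$ converges almost surely to a deterministic number that is $O(\Delta)$. So for small $\Delta$, the condition of Step 2 holds with probability tending to one when first $d\to\infty$ and then $t_1\to\infty$. On $[0,t_1]$ the matrix $M$ is $o(1)$ in probability.

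Finally, restrict to those $f$ for which $\mathbb E\nabla f$ is a cyclic vector of $\mathbb E\nabla^2f$. This condition is open and dense. Under it, every proper subspace $E$ either fails to contain $\mathbb E\nabla f$ or is not invariant under $\mathbb E\nabla^2f$. In both cases $s(f;E)=1$. ∎

**Remark.** Suppose $k(z,z)$ grows at most polynomially, as it does for Gaussian, Matérn and ReLU random-feature kernels. Then $\mathcal H$ contains no polynomial of large degree, so $k$ is not Hermite. One can also take $j\ge1$, which makes $f^0$ centered. Otherwise the proof of Lemma 3 would show that $\mathsf Kh_l(z_1)\in\mathcal H$ is a polynomial of degree $l$ for every $l\ge1$.

## 4. How small the ridge has to be

The targets of Theorem 2 depend on $\mu$. We now fix the target and let $\mu$ decrease with $d$.

**Theorem 4 (Ridge threshold).** *Let $s\ge2$ and consider the ridge flow.*

*(i) Let $k$ be admissible, and let $f$ be a polynomial of degree $D$, intrinsic dimension $q$ and leap exponent at most $s$. For each $\delta>0$ there are $c,C$ such that, if $d$ is large and $\kappa_D(\mu)\le c\,d^{-s/2}$, then with probability at least $1-\delta$,*
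$$1-\lambda_q^2(t)\le e^{-c(t-Cd^{s-1})}\qquad\text{for all }t\ge0 .$$
*For Gaussian and Matérn kernels the condition holds when $\mu\le c'd^{-s/2}(\log d)^{-D-r/2}$.*

*(ii) Let $k$ be Gaussian or Matérn, let $s$ be even, and let $f=x_1(1+\mathrm{He}_s(x_2))$. There is $\mu_0>0$ such that, with high probability, the flow misses $x_2$ for every $\mu\in[d^{-s/2},\mu_0]$. For the Gaussian kernel and $f=x_1x_2^2$, any fixed $\mu_0$ will do.*

The proof of (i) uses the observation of [2] that at each time some lagging singular value receives a signal. We combine it with a potential that tolerates the bias.

*Proof of (i).* Use the notation of (2). Let $G=MM^\top$, let $V_i$ be the columns of $V$, and put $\kappa=\kappa_D(\mu)$. Define
$$p_i=\lambda_i\partial_{\lambda_i}f_M,\qquad E_i=\sum_{\beta_i\ge1}\alpha_\beta(V)^2\lambda^{2\beta}.$$
Then $\langle p_i,f_M\rangle\ge E_i$ and $\|p_i\|^2\le D^2E_i$. Also $|\langle p_i,(I-\mathsf K_\mu)f_M\rangle|\le\kappa\|p_i\|\|f\|$. Thus (3) gives
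$$V_i^\top\dot GV_i=2(1-\lambda_i^2)\langle p_i,\mathsf K_\mu f_M\rangle\ge(1-\lambda_i^2)(E_i-C\kappa^2). \tag{7}$$

Fix $0\le p<q$. The sum of $\alpha_\beta(V)^2$ over $1\le\beta_{p+1}+\dots+\beta_q\le s$ is continuous and positive on the orthogonal group. By compactness, one of these $\beta$ has $\alpha_\beta(V)^2\ge c$, with $c$ independent of $V$.

Suppose $\lambda_q^2<1/2$, and take $p=\#\{i:\lambda_i^2\ge1/2\}$. For the resulting $\beta$, let $i>p$ be the last index with $\beta_i\ge1$. Then $E_i\ge c\,2^{-D}\lambda_i^{2s}$. By (7), the potential $\Psi=\operatorname{tr}G^{1-s}$ satisfies
$$\dot\Psi=-(s-1)\sum_i\lambda_i^{-2s}\,V_i^\top\dot GV_i\le-c+C\kappa^2\Psi^{s/(s-1)} .$$
With probability at least $1-\delta$ we have $\Psi(0)\le C_\delta d^{s-1}$. If $\kappa^2d^s$ is small enough, $\Psi$ then decreases at rate at least $c/2$ as long as $\lambda_q^2<1/2$. So $\lambda_q^2$ reaches $1/2$ within time $Cd^{s-1}$.

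When $\lambda_q^2\ge1/4$, the choice $p=q-1$ gives $E_q\ge c$ for every choice of the bottom eigenvector $V_q$. By (7), the right derivative of $\lambda_q^2$ is then at least $c(1-\lambda_q^2)$. This proves the bound. The last claim follows from Proposition 1(a). ∎

*Proof of (ii).* Here $f_M=u\cdot z+\phi$, with $\phi=[(u\cdot z)(v\cdot z)^s]$. Put $\Gamma=\Gamma(\mathsf K_\mu)$ and
$$Y=|u|^2|v|^s+s(u\cdot v)^2|v|^{s-2}.$$
Wick's formula gives $\|\phi\|^2=s!\,|v|^sY$.

By invariance and homogeneity, $\langle w\cdot z,\mathsf K_\mu[(y\cdot z)^{s+1}]\rangle$ is a constant multiple of $(w\cdot y)|y|^s$. Differentiate at $y=v$ in the direction $u$, and set $w=u$. This shows that $\langle u\cdot z,\mathsf K_\mu\phi\rangle$ is a multiple of $Y$. Evaluating at $(u,v)=(e_1,e_2)$ identifies it as $-\Gamma Y$. By homogeneity in $v$,
$$v\cdot\nabla_v=-s\Gamma Y+s\langle\phi,\mathsf K_\mu\phi\rangle\le-sY(\Gamma-s!\,|v|^s).$$

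For fixed $v$, the function $L$ is a positive semidefinite quadratic form in $u$, invariant under the stabilizer of $v$. So $v$ is an eigenvector of this form, and $(u\cdot v)(v\cdot\nabla_u)\ge0$. By (5),
$$v\cdot\dot v\le-s(1-|v|^2)\,Y\,(\Gamma-s!\,|v|^s).$$

If $s!\,|v_0|^s<\Gamma$, then $|v|$ is nonincreasing. Moreover $C|u_t|^2\ge L(M_t)\ge L(M_0)>0$, so $Y/|v|^s$ is bounded below along the trajectory and $v_t\to0$. By Proposition 1(b), $d^{s/2}\Gamma\to\infty$ uniformly over the stated range of $\mu$. Since $\sqrt d\,|v_0|$ is bounded in probability, the conclusion follows. ∎

**Remark.** At least two indices are needed for this threshold. If $q=1$ and $f$ is a centered polynomial, then $\langle p_1,\mathsf K_\mu f_M\rangle\ge(1-D\kappa)\|f_M\|^2$. A small ridge independent of $d$ is then enough.

## 5. Finite separation of timescales

Without a ridge, minimizing the risk over $g$ gives exactly the benign landscape of [2]. The joint flow can nevertheless fail, because the link approaches its optimum too slowly.

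**Theorem 5 (Failure of the joint flow).** *Let $k$ be Gaussian or Matérn and let $f=x_1x_2^2$. There is $C$ such that, with high probability, the joint flow misses $x_2$ whenever*
$$C(\log d)^{-1-r/2}\le\varepsilon\le1 .$$

A fixed $\varepsilon>1$ is covered by replacing $k$ with $k/\varepsilon$.

**Theorem 6 (Exponential lower bounds).** *Let $k$ be Gaussian and let $m\ge8$ be an integer. There are $c,\mu_0>0$ and a target $f=a(x_1)x_2^2\in H^m$ of leap exponent two such that, with high probability:*

*(i) the ridge flow misses $x_2$ for every $\mu\in[e^{-d^c},\mu_0]$;*

*(ii) the joint flow misses $x_2$ for every $\varepsilon\in[e^{-d^c},1]$.*

By [2], the flow with an exactly fitted link learns each of these targets in time $O(d)$.

Throughout this section, $f=a(x_1)x_2^2$ with $a$ nearly linear, and constants do not depend on $\mu$ or $\varepsilon$. We work on the event $0<|u_0|,|v_0|\le d^{-0.45}$, which has high probability.

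### 5.1 The drift of the second direction

Write $a=\sum_ja_jh_j$. By (1), $f_M=A+\Phi$, where
$$A=\sum_j\frac{a_j}{\sqrt{j!}}[(u\cdot z)^j],\qquad\Phi=\sum_j\frac{a_j}{\sqrt{j!}}[(u\cdot z)^j(v\cdot z)^2].$$
Wick's formula shows that these are $C^2$ functions of $M$ with values in $L^2$. It also gives, with absolute constants,
$$\begin{gathered}\|A-u\cdot z\|\le\delta_0|u|,\qquad\|\partial_uA(w)-w\cdot z\|\le\delta_0|w|,\\ \|\Phi\|\le C|u||v|^2,\qquad\|\partial_u\Phi\|\le C|v|^2,\qquad\|\partial_v\Phi\|\le C|u||v|.\end{gathered}\tag{8}$$
Here $\partial_uA(w)$ is the derivative in the direction $w$.

**Lemma 7.** *Let $0\preceq\mathsf K\preceq I$ commute with orthogonal changes of variables, and suppose $\|(I-\mathsf K)z_1\|\le\delta_0$. Then (5) implies*
$$\frac d{dt}\log|v|\le|u|^2\Big(-2\Gamma(\mathsf K)+C(1-|u|^2)+C|v|^2\Big)+C\|g-\mathsf Kf_M\| .$$

*Proof.* Put $\Delta=\|g-\mathsf Kf_M\|$, so that $\|g-\mathsf KA\|\le\Delta+C|u||v|^2$. By (5) and (8),
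$$v\cdot\dot v=2\langle\mathsf KA,\Phi\rangle-(u\cdot v)\langle\mathsf KA,\partial_uA(v)\rangle+O\big(|v|^2(\Delta+|u|^2|v|^2)\big).$$
By invariance there are functions $\sigma_i$ of $|u|$ such that
$$\langle\mathsf KA,\Phi\rangle=\sigma_0|v|^2+\sigma_1(u\cdot v)^2,\qquad\langle\mathsf KA,\partial_uA(v)\rangle=\sigma_2\,u\cdot v .$$
We have $\|\mathsf KA-u\cdot z\|\le2\delta_0|u|$, and $\Phi$ is orthogonal to linear functions. Hence $\sigma_0=O(\delta_0|u|^2)$, $\sigma_1=O(\delta_0)$ and $\sigma_2=1+O(\delta_0)$. For small $\delta_0$, the term $(2\sigma_1-\sigma_2)(u\cdot v)^2$ is therefore nonpositive.

The function $\sigma_0(y)/y^2$ is bounded on $(0,1]$, is Lipschitz on $[1/2,1]$ by (8), and equals $-\Gamma(\mathsf K)$ at $y=1$. So it is at most $-\Gamma(\mathsf K)+C(1-y^2)$. ∎

*Proof of Theorem 6(i).* Take $a$ from Proposition 1(d). Choose $\mu_0\le1$ so that $\|(I-\mathsf K_\mu)z_1\|\le\delta_0$ for $\mu\le\mu_0$. With $g=\mathsf K_\mu f_M$, equations (5) and (8) give
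$$\tfrac d{dt}|u|^2\ge|u|^2(1-|u|^2)-C|u|^2|v|^2 .$$
Combining this with Lemma 7, for a suitable constant $C_1$,
$$\frac d{dt}\big(\log|v|-C_1|u|^2\big)\le|u|^2\big(C|v|^2-2\Gamma(\mathsf K_\mu)\big).$$
If $\mu\ge\exp(-d^{1/(4m)})$, then $\Gamma(\mathsf K_\mu)\ge c\,d^{-1/2}$. The right side is then at most $-|u|^2\Gamma(\mathsf K_\mu)$ as long as $|v|\le d^{-1/3}$. Hence $|v_t|\le e^{C_1}|v_0|$ for all $t$. Finally $C|u_t|^2\ge L(M_0)>0$, so $v_t\to0$. ∎

### 5.2 Description of the joint dynamics

The next proof shows that, a time $t$ after the first direction is found, the link is within $O(1/t)$ of $(I-e^{-t\mathsf Q/\varepsilon})f_M$. Lemma 7 then applies with a time-dependent filter. Put $\Gamma_t=\Gamma(I-e^{-t\mathsf Q/\varepsilon})$.

**Proposition 8.** *Let $k$ be admissible. There are constants $c,C,C_2$ and $t_0\ge1$ with the following property. Let $0<\varepsilon\le1$ and*
$$\Theta=\sup_{t\ge t_0}\ t^{C_2}\exp\Big(-2\int_{t_0}^t\Gamma_\tau\,d\tau\Big).$$
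*If $0<|u_0|\le c$ and $0<\Theta|v_0|\le c$, then the joint flow satisfies $\sup_t|v_t|\le C\Theta|v_0|$ and $v_t\to0$.*

*Proof.* **Energy estimates.** Let
$$\mathcal E=\|f_M\|^2-\|g-f_M\|^2,\qquad\xi=\|\mathsf Q^{1/2}(f_M-g)\| .$$
Initially $\mathcal E=0$, and
$$\dot{\mathcal E}=\frac2\varepsilon\xi^2+2\operatorname{tr}\big(\nabla^\top(I-MM^\top)\nabla\big)\ge0. \tag{9}$$
Thus $\|g-f_M\|\le\|f_M\|\le C|u|$, $\mathcal E\le C|u|^2$ and $\int_0^\infty\xi^2\,dt\le C$. From (5) and (8) we get
$$|\dot u|+\big\|\tfrac d{dt}f_M\big\|\le C|u|(1-|u|^2+|v|^2),\qquad|\dot v|\le C|u|^2|v|. \tag{10}$$

When $|v|\le\delta_0$, (8) also gives
$$u\cdot\nabla_u=|u|^2+\langle g-f_M,u\cdot z\rangle+O(\delta_0|u|^2),$$
with an absolute constant. Since $\mathsf Q^{1/2}$ has dense range, $z_1$ is within $\delta_0$ of $\mathsf Q^{1/2}w$ for some $w\in L^2$. By invariance, $|\langle g-f_M,u\cdot z\rangle|\le|u|(\delta_0\|g-f_M\|+\|w\|\xi)$. For small $\delta_0$ we conclude that
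$$u\cdot\nabla_u\ge\tfrac12|u|^2-C|u|\xi\qquad\text{when }|v|\le\delta_0. \tag{11}$$

**Phase I: the first direction emerges.** Let $T$ be the first time at which $|u|=1/2$ or $|v|=\delta_0$. Since $\Theta\ge1$, (10) gives $T\ge1$ when $c$ is small. On $[0,T]$ we have $MM^\top\preceq I/2$, so (9) and (11) yield
$$\dot{\mathcal E}\ge2\xi^2+|\nabla_u|^2\ge c|u|^2\ge c'\mathcal E .$$
As $|\dot u|\le C|u|$, integrating over $[t-1,t]$ shows $\mathcal E_t\ge c|u_t|^2$ for $1\le t\le T$. The exponential growth of $\mathcal E$ therefore implies
$$|u_\tau|\le Ce^{-c(t-\tau)},\qquad0\le\tau\le t\le T. \tag{12}$$
Since $u_0\ne0$, the time $T$ is finite. By (10) and (12), $|v|\le C|v_0|<\delta_0$ on $[0,T]$. Hence $|u_T|=1/2$ and $\mathcal E_T\ge c$. From then on $|u|^2\ge\mathcal E/C$ is bounded below.

**Phase II: the second direction is repelled.** Shift time so that Phase I is $[-T,0]$, and write $v_{\rm in}$ for the initial value of $v$. Work on the maximal interval of times $t\ge0$ on which
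$$|v_t|\le\delta_0(1+t)^{-2}. \tag{13}$$
There (5) and (11) give
$$\tfrac d{dt}(1-|u|^2)\le-(c-C\xi^2)(1-|u|^2)+C|v|^2 .$$
As $\int\xi^2\le C$, Gronwall's lemma gives $1-|u_t|^2\le C(1+t)^{-4}$.

Let $df_\tau$ be the $L^2$-valued measure with density $\frac d{d\tau}f_{M_\tau}$ and an atom $f_{M_{-T}}$ at $-T$. By (10), (12) and the last bound,
$$\int_{[-T,t]}|\tau|\,\|df_\tau\|\le C .$$
With $\mathsf E_t=e^{-t\mathsf Q/\varepsilon}$, the equation for the link integrates to
$$g_t=\int_{[-T,t]}(I-\mathsf E_{t-\tau})\,df_\tau .$$
For $y\ge0$ and $x\in[0,1]$, convexity gives $0\le e^{-(1-x)y}-e^{-y}\le x$. So $\|\mathsf E_t-\mathsf E_{t'}\|\le|t-t'|/\max(t,t')$, and therefore
$$\|g_t-(I-\mathsf E_t)f_{M_t}\|\le C/t .$$

Choose $t_0\ge1$ with $\|e^{-t_0\mathsf Q}z_1\|\le\delta_0$. For $t\ge t_0$, Lemma 7 applies with $\mathsf K=I-\mathsf E_t$. Since $|\Gamma_t|\le C$, it gives
$$\frac d{dt}\log|v|\le-2\Gamma_t+\frac{C_3}t .$$
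On $[0,t_0]$, $|v|$ changes by a bounded factor. With $C_2=C_3+2$ we obtain $|v_t|\le C\Theta|v_{\rm in}|(1+t)^{-2}$. This strictly improves (13) when $\Theta|v_{\rm in}|$ is small, so it holds for all $t\ge0$. ∎

### 5.3 Proofs of Theorems 5 and 6(ii)

By Proposition 8, it suffices to check that $\Theta\le d^{0.1}$.

For Theorem 5, let $N=2+r/2$ and $J(T)=\int_0^T\Gamma(I-e^{-t\mathsf Q})\,dt$. Proposition 1(c) gives, uniformly in $\varepsilon\le1$,
$$\int_{t_0}^t\Gamma_\tau\,d\tau=\varepsilon\big(J(t/\varepsilon)-J(t_0/\varepsilon)\big)\ge c\,\varepsilon\log^Nt-C .$$
Hence
$$\log\Theta\le C+\sup_{x\ge0}\big(C_2x-2c\,\varepsilon x^N\big)\le C'\varepsilon^{-1/(N-1)} .$$
This is at most $0.1\log d$ in the stated range of $\varepsilon$.

For Theorem 6(ii), take the same $a$ as in part (i) and put $\Omega=\log^{2m}(e/\varepsilon)$. For $t\ge1$, Proposition 1(d) with $\mu=\varepsilon/t$ gives
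$$\Gamma_t\ge c\log^{-2m}(et/\varepsilon)\ge\frac{c'}{\Omega\sqrt t}.$$
Thus $\Theta\le C\Omega^{2C_2}$. This is at most $d^{0.1}$ when $\varepsilon\ge e^{-d^c}$ with $c$ small. ∎

## 6. Conclusions

**Summary.** Among rotation-invariant kernels, the Hermite kernels of [2] are exactly those for which its guarantee holds at a fixed ridge. With Gaussian and Matérn kernels, a bias that vanishes for the exact link can dominate the signal at a degenerate saddle. The bias may come from a ridge or from finite-speed training, and in both cases the loss of a direction is permanent.

**Limitations and future work.** All results concern population dynamics with orthonormal $W$. The ridge threshold is shown to be sharp only for even $s$. Theorems 5 and 6 are lower bounds, and we do not prove that their exponents are optimal. Kernels that are not rotation invariant, and models that can shrink unused columns of $W$, are outside our classification.

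## Appendix A. Spectral estimates

### A.1 The resolvent on polynomials

**Lemma 9.** *Let $k$ be Gaussian or Matérn, and let $Y\ne0$ be a homogeneous harmonic polynomial of degree $\ell$. For all $i,j\ge0$ there is $c>0$ such that, as $\mu\to0$,*
$$\big\langle Y|z|^{2i},(\mathsf Q+\mu)^{-1}Y|z|^{2j}\big\rangle\sim c\log^{r/2+\ell+i+j}(1/\mu).$$

*Proof for Matérn kernels.* Let $\hat k$ be the spectral density, so that $\|g\|_{\mathcal H}^2=(2\pi)^{-r}\int|\hat g|^2/\hat k$. Put $R=\sqrt{2\log(1/\mu)}$. For a polynomial $p$ set $P=p(\cdot/R)$ and $S=\langle P,(\mathsf Q+\mu)^{-1}P\rangle$. By polarization and homogeneity, it suffices to show
$$R^{-r}S\to\hat k(0)^{-1}\int_{|y|\le1}p^2\,dy .$$
We use the two variational formulas
$$S=\min_{g\in\mathcal H}\big(\|g\|_{\mathcal H}^2+\mu^{-1}\|g-P\|^2\big)=\max_{w\in L^2}\big(2\langle w,P\rangle-\langle w,\mathsf Qw\rangle-\mu\|w\|^2\big).$$

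For the upper bound, take $g=(p\chi)(\cdot/R)$. Here $0\le\chi\le1$ is smooth, equals one on $\{|y|\le1+\delta\}$, and vanishes on $\{|y|\ge1+2\delta\}$. Dominated convergence gives $R^{-r}\|g\|_{\mathcal H}^2\to\hat k(0)^{-1}\int p^2\chi^2$. The Gaussian tail gives $\mu^{-1}\|g-P\|^2\to0$.

For the lower bound, let $B=\{|z|\le(1-\delta)R\}$ and $w=P\mathbf 1_B/(\hat k(0)\gamma_r)$, where $\gamma_r$ now denotes the density. Then $\langle w,P\rangle=\hat k(0)^{-1}\int_BP^2\,dz$. Since $\hat k\le\hat k(0)$, Plancherel's identity bounds $\langle w,\mathsf Qw\rangle$ by the same quantity. Also $\mu\|w\|^2\le CR^re^{((1-\delta)^2-1)R^2/2}\to0$. Letting $\delta\to0$ finishes the proof.

*Proof for Gaussian kernels.* Put $\omega=\sqrt{1+8\nu}$ and $\vartheta=(\omega-1)/(\omega+1)$. In one dimension, $\mathsf Q$ has the orthonormal eigenbasis
$$\mathsf e_l(x)\propto\mathrm{He}_l(\sqrt\omega\,x)\,e^{-(\omega-1)x^2/4},$$
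with eigenvalues proportional to $\vartheta^l$ [8, §4.3.1]. In dimension $r$, $\mathsf Q$ is a tensor power. Let $\alpha=r/2+\ell-1$ and let $L_n^{(\alpha)}$ be the Laguerre polynomials. The functions
$$\psi_n=Y(z)\,L_n^{(\alpha)}(\omega|z|^2/2)\,e^{-(\omega-1)|z|^2/4}$$
are therefore eigenfunctions, with eigenvalues $\sigma\vartheta^{\ell+2n}$ for a constant $\sigma>0$. They form an orthogonal basis of the radial multiples of $Y$, and $\|\psi_n\|^2\propto\binom{n+\alpha}n$.

The Laplace transform $\int_0^\infty x^\alpha L_n^{(\alpha)}(x)e^{-px}dx$ is a constant times $\binom{n+\alpha}n(p-1)^np^{-n-\alpha-1}$. Hence, for small $\theta$,
$$\langle\psi_n,Ye^{\theta|z|^2/4}\rangle=C(-1)^n\binom{n+\alpha}n\frac{(\omega-1+\theta)^n}{(\omega+1-\theta)^{n+\alpha+1}} .$$
Differentiating at $\theta=0$ shows that $\langle\psi_n,Y|z|^{2i}\rangle=\langle\psi_n,Y\rangle P_i(n)$, where $P_i$ is a polynomial of degree $i$ with positive leading coefficient. So for bounded $\varphi$,
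$$\langle Y|z|^{2i},\varphi(\mathsf Q)Y|z|^{2j}\rangle=\|Y\|^2\sum_n\pi_nP_i(n)P_j(n)\,\varphi(\sigma\vartheta^{\ell+2n}), \tag{14}$$
where $\pi$ is the probability distribution with $\pi_n\propto\binom{n+\alpha}n\vartheta^{2n}$. This formula also holds in dimension one with $Y=1$.

Take $\varphi(y)=1/(y+\mu)$ and define $n_*$ by $\sigma\vartheta^{\ell+2n_*}=\mu$. The $n$-th term is $(c+o_n(1))\,n^{\alpha+i+j}/(1+\vartheta^{2(n_*-n)})$. The sum is therefore asymptotic to $c'n_*^{\alpha+i+j+1}$, and $n_*\sim\log(1/\mu)/(2\log(1/\vartheta))$. ∎

### A.2 Proof of Proposition 1

(a) We have $I-\mathsf K_\mu=\mu(\mathsf Q+\mu)^{-1}$. Polynomials of degree at most $D$ are spanned by the functions $Y|z|^{2i}$ with $\ell+2i\le D$. Apply Lemma 9.

(b) By invariance, every function of $\mathsf Q$ maps $z_1$ to a radial multiple of $z_1$. In the definition of $\Gamma$ we may therefore replace $\mathrm{He}_s(z_2)$ by its average on spheres with weight $z_1^2$. This average is a polynomial in $|z|^2$ of degree $s/2$ with positive leading coefficient. Lemma 9 with $Y=z_1$ gives the asymptotics.

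For $s=2$ the average is $|z|^2/(r+2)-1$. For the Gaussian kernel, (14) then gives
$$\Gamma(\varphi(\mathsf Q))=-\frac1{r+2}\operatorname{Cov}_{n\sim\pi}\big(P_1(n),\varphi(\sigma\vartheta^{1+2n})\big).$$
If $\varphi$ is strictly increasing, the two sequences are strictly monotone in opposite directions, so $\Gamma>0$.

(c) For $x>0$ we have
$$0\le\frac{1-e^{-x}}x-\frac1{x+1}\le C\Big(\frac1{x+1/2}-\frac1{x+1}\Big).$$
Hence $\int_0^Te^{-t\mathsf Q}dt=(\mathsf Q+1/T)^{-1}+\mathsf D_T$, where
$$0\preceq\mathsf D_T\preceq C\big((\mathsf Q+1/(2T))^{-1}-(\mathsf Q+1/T)^{-1}\big).$$
Let $p_i=z_1|z|^{2i}$. Since $\log2T\sim\log T$, Lemma 9 gives $\langle p_i,\mathsf D_Tp_i\rangle=o(\log^{r/2+1+2i}T)$. By Cauchy–Schwarz, $\langle p_0,\mathsf D_Tp_1\rangle=o(\log^{r/2+2}T)$. The claim now follows as in (b).

(d) Choose the signs of the $\mathsf e_l$ so that $\langle h_1,\mathsf e_l\rangle\ge0$, and let $b=\sum_{l\text{ odd}}l^{-m}\mathsf e_l$. The Hermite recurrences express $\mathsf e_l'$ through $\mathsf e_{l\pm1}$, with coefficients $O(\sqrt{l+1})$. So the first $m$ derivatives of $\mathsf e_l$ have norm $O(l^{m/2})$, and $b\in H^m$. As $m\ge8$, Cauchy–Schwarz gives $\sum_jj^3|\langle b,h_j\rangle|<\infty$. Thus $a=h_1+\delta b$ is nearly linear for small $\delta>0$, and $\langle a,\mathsf e_l\rangle\ge\delta l^{-m}$ for odd $l$.

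Expand $a$ in the basis $(\mathsf e_l)$, and apply (14) with $Y=1$ in the other $r-1$ variables. This gives
$$\Gamma(\varphi(\mathsf Q))=-\frac1{r-1}\sum_l\langle a,\mathsf e_l\rangle^2\operatorname{Cov}_{n\sim\pi}\big(P_1(n),\varphi(\sigma\vartheta^{l+2n})\big).$$
Use $\operatorname{Cov}(x_n,y_n)=\sum_{n<n'}\pi_n\pi_{n'}(x_n-x_{n'})(y_n-y_{n'})$. For increasing $\varphi$, every term contributes nonnegatively to $\Gamma$. Keeping only $(n,n')=(0,1)$ and one odd $l$,
$$\Gamma(\varphi(\mathsf Q))\ge c\,l^{-2m}\big(\varphi(\sigma\vartheta^l)-\varphi(\sigma\vartheta^{l+2})\big).$$
Let $l$ be the least odd positive integer with $\vartheta^l\le\mu$. Then $l\le C\log(e/\mu)$ and $\vartheta^l/\mu\in[\vartheta^2,1]$. For both $\varphi(y)=y/(y+\mu)$ and $\varphi(y)=1-e^{-y/\mu}$, the last difference is bounded below independently of $\mu$. ∎
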